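\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rg}{\operatorname{rg}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\fmin}{f_{\min}}

\title{Minimax Rates for Indirect Standardization with Many Small Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indirect standardization compares the outcomes of a provider's patients with those they would have had under random reassignment. Reassignment to peers who treat similar patients requires one pooled regression. Uniform reassignment, which gives the average-provider benchmark, involves the regression of every provider, and most providers are small. We determine what this costs. We consider $n$ patients, $m$ providers of comparable volume $N=n/m$, H\"older case-mix densities and outcome regressions that are unrelated across providers, and rules that weight providers by an analytic function of their propensity scores. When case-mix is at least as smooth as the outcome regression and $m$ is large but at most polynomial in $N$, we find the minimax rate up to constants, for every such rule and every evaluated group of at most half the providers. The peer rule is the only one whose rate is unaffected by provider volume. Under uniform reassignment with strong positivity, the rate for a large group has infinitely many phase transitions as volumes shrink. A multiscale higher-order estimator attains the rate, and attains the efficiency bound when the nonparametric part of the rate is negligible. Finally, under strong positivity and for any smoothness, the uniform benchmark curve has a volume threshold. If $N\gg\log n$, it can be estimated with the exponent of an $n$-sample regression having the smaller of the two smoothness indices. If $N\ll\log n$, no polynomial rate is possible.
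\end{abstract}

\noindent\textbf{Keywords:} higher-order influence functions; incidental parameters; indirect standardization; minimax rates; provider profiling

\section{Introduction}
Provider profiling asks whether the patients of a hospital or dialysis facility fared better or worse than expected. Indirect standardization gives the word ``expected'' a causal meaning: it is the mean outcome that the same patients would have had if they had been reassigned to providers at random. The analyst must choose the reassignment rule, and this choice fixes the standard of care against which a provider is judged.

Two rules are prominent. The \emph{peer rule} sends a patient to each provider with the probability observed among patients having the same covariates \citep{daignault}. The \emph{uniform rule} gives every provider the same probability \citep{varewyck}. It is a nonparametric counterpart of the national norm used in fixed-effects profiling \citep{he}. The difference matters when poor providers serve the same kind of patient, because the peer rule then compares them with one another and they can all appear average. \citet{susmann} derived the efficient influence function (EIF) and a targeted estimator for the peer rule. They note that its benchmark is a single pooled regression, and that this convenience is special to that rule.

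Any other rule appears to require the outcome regression of each provider. Profiling data, however, consist of many providers with few patients each. The provider-specific nuisance functions are estimated poorly, and the resulting biases need not cancel across providers. This is an infinite-dimensional version of the incidental parameter problem of \citet{neyman}. It raises three questions. Can the average-provider benchmark be learned without a model linking the providers? How large must the providers be? Is the peer rule statistically easier than the alternatives, or only algebraically simpler?

We answer these questions in H\"older models. To give the main example, suppose that there are $m$ providers with about $N$ patients each and $d$ covariates. Let the case-mix densities be $\alpha$-smooth and bounded below, and the outcome regressions be $\beta$-smooth with $\beta\le\alpha$. Let $m$ be large but at most polynomial in $N$. For a group of at most half the providers, with about $n_S$ patients, the minimax root mean squared error for the expected outcome under the uniform rule is of exact order
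\[
 n_S^{-1/2}+\max_{k\ge2}\,(mN^k)^{-\theta_k},
 \qquad
 \theta_k=\frac{\beta+(k-1)\alpha}{2\beta+(k-1)(2\alpha+d)} .
\]
The $k$th term comes from confounding that can be detected only through $k$ similar patients of one provider. For a large group, ever higher values of $k$ determine the rate as providers become smaller.

Most nonparametric theory for profiling holds $m$ fixed \citep{susmann,mcclean,combine}. \citet{kramer} let $m$ grow and obtain minimax results for a sparse vector of directly standardized means, taking the nuisance errors as given. For finite-dimensional incidental parameters, \citet{bonhomme} construct estimating equations that are orthogonal to any order, and \citet{leeweidner} use polynomials in the propensity score to bound treatment effects with many small discrete strata. \citet{polyanskiy} express the minimax risk for averages over many independent experiments through an abstract modulus of continuity. \citet{caiyuan} find the minimax rate for the mean of many sparsely observed curves when the design is independent of the curves. In profiling, this independence would exclude any association between case-mix and quality.

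For a single sample, the rate corresponding to $k=2$ is classical \citep{birge,robins2008,robins2009}, and recent work shows that rough covariate densities can slow related problems \citep{aronow,houli}. Our methods owe several ideas to this literature. Higher-order expansions with multiscale truncation go back to \citet{kerkyacharian} and \citet{robins2008}. \citet{koltchinskii} estimate Taylor terms from independent subsamples. Tilting a truncation set to remove logarithms is familiar from sparse grids \citep{bungartz}. Our lower bounds use moment matching in the manner of \citet{lepski}.

Our first contribution is the exact minimax rate for a family of rules that contains the peer rule, the uniform rule, and intermediate rules that need no positivity. A rule enters the rate only through its polynomial degree, and the peer rule is the unique rule of degree one. The estimator that attains the rate is efficient when the nonparametric term is negligible, and no estimator attains the parametric rate when that term dominates.

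Our second contribution concerns very small providers. We show that the uniform benchmark curve can be learned with the exponent of a regression on all $n$ patients once $N/\log n\to\infty$, and at no polynomial rate if $N/\log n\to0$. To our knowledge, neither result was previously available.

Section~\ref{sec:causal} defines the estimands and the model. Section~\ref{sec:efficiency} gives the efficiency bound and the minimax rate. Section~\ref{sec:estimation} constructs the estimators and establishes the volume threshold, and Section~\ref{sec:discussion} discusses implications and limitations. Proofs are collected in the Supplemental Material.

\section{Causal Framework}\label{sec:causal}
The data are $n$ independent copies of $O=(W,A,Y)\sim P$, with covariates $W\in[0,1]^d$, provider $A\in\{1,\dots,m\}$, and outcome $Y\in[0,1]$. The average volume is $N=n/m\ge1$. We evaluate a fixed set $S$ of providers with $1\le|S|\le m/2$, and write $n_S=|S|N$. The set may be a single facility, a chain, or a region.

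\paragraph{Notation} Let $\lambda$ be the density of $W$, and define
\begin{align*}
 \pi(a,w)&=P(A=a\mid W=w), & \bar\mu(a,w)&=\E[Y\mid A=a,W=w], & r_a(w)&=m\pi(a,w),\\
 f_a(w)&=\lambda(w)r_a(w), & v_a(w)&=f_a(w)\bar\mu(a,w), & \pi(S,w)&=\textstyle\sum_{a\in S}\pi(a,w).
\end{align*}
Thus $f_a$ is the case-mix density of provider $a$ multiplied by its relative volume $mP(A=a)$. We write $Pf$ and $P_nf$ for population and sample means. The H\"older norm $\|\cdot\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of top order.

\subsection{Causal Estimands}
Let $Y^a$ be the counterfactual outcome under provider $a$. A \emph{rule} is a function $g$. It draws a new provider $Z$, using external randomness, with
\[
 P(Z=a\mid W=w)=\frac{g(r_a(w))}{m\bar g(w)},\qquad \bar g(w)=\frac1m\sum_{a=1}^m g(r_a(w)).
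\]
The peer rule is $g(r)=r$ and the uniform rule is $g(r)=1$. For small $c>0$, the rule $g(r)=r/(r+c)$ is nearly uniform over the providers who regularly treat the patient's type. The observed outcome, expected outcome and excess risk of $S$ are
\[
 \psi_1=\E[Y\mid A\in S],\qquad \psi_2=\E[Y^Z\mid A\in S],\qquad \psi_{\mathrm D}=\psi_1-\psi_2 .
\]
For the peer rule and $|S|=1$, these are the indirect parameters of \citet{susmann}.

\subsection{Model and Causal Identification}
Fix $\alpha,\beta>0$, $L\ge2$ and $\fmin\in[0,1/2]$.
\begin{assumption}[Exchangeability]\label{as:exch}
For every $a$, $Y^a$ is independent of $A$ given $W$.
\end{assumption}
\begin{assumption}[Model]\label{as:model}
We have $\lambda\ge1/L$ and, for every $a$,
\[
 \|f_a\|_{C^\alpha}\le L,\qquad \|\bar\mu(a,\cdot)\|_{C^\beta}\le L,\qquad \textstyle\int f_a\ge1/L,\qquad f_a\ge\fmin .
\]
\end{assumption}
\begin{assumption}[Rule]\label{as:rule}
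We have $g(r)=r\,u(r)$, where $u$ is positive and real analytic on $(0,\infty)$. If $\fmin=0$, this holds on an open interval containing $[0,\infty)$.
\end{assumption}

Let $\mathcal M$ be the set of laws satisfying Assumption~\ref{as:model}. Volumes are comparable in $\mathcal M$, but no model links the providers, and case-mix may depend on quality in any way. The uniform rule requires strong positivity, $\fmin>0$. The rules $r$ and $r/(r+c)$ allow $\fmin=0$.

Under Assumptions~\ref{as:model} and~\ref{as:rule}, $Z$ selects only providers with $\pi(a,W)>0$. For those providers, Assumption~\ref{as:exch} gives $\E[Y^a\mid A,W]=\bar\mu(a,W)$. Hence
\begin{equation}\label{eq:ident}
 \psi_2=\E[b(W)\mid A\in S],\qquad
 b=\frac{\sum_a g(r_a)\bar\mu(a,\cdot)}{\sum_a g(r_a)}=\frac{\sum_a u(r_a)v_a}{\sum_a u(r_a)f_a}.
\end{equation}
We call $b$ the \emph{benchmark curve}. For the peer rule it is $\E[Y\mid W=w]$, and for the uniform rule it is $m^{-1}\sum_a\bar\mu(a,w)$.

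To see the difference, suppose that $\bar\mu(a,w)=t_a+\mu_0(w)$. The excess risk of provider $a$ under the uniform rule is $t_a-m^{-1}\sum_{a'}t_{a'}$, so differences between providers are recovered exactly. Under the peer rule it is $t_a-\sum_{a'}t_{a'}\E[\pi(a',W)\mid A=a]$, and the reference level changes from one provider to the next.

From here on, Assumptions~\ref{as:model} and~\ref{as:rule} are in force and \eqref{eq:ident} defines the target. Constants may depend on $(d,\alpha,\beta,L,\fmin,g)$, and on $\kappa$ where it appears, but not on $n$, $m$, $S$ or $P$.

\section{Efficiency Theory}\label{sec:efficiency}
We begin with the first-order theory, which follows from a standard calculation.

\begin{theorem}[Efficient influence function]\label{thm:eif}
Let $\zeta(a,w)=r_a(w)u'(r_a(w))\{\bar\mu(a,w)-b(w)\}$. The nonparametric EIF of $\psi_2$ at $P\in\mathcal M$ is
\begin{align*}
 \D(o)=\frac{1}{P(A\in S)}\Big[&\I[a\in S]\{b(w)-\psi_2\}\\
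 &+\frac{\pi(S,w)}{\bar g(w)}\Big\{u(r_a(w))\{y-b(w)\}+\zeta(a,w)-\sum_{a'}\pi(a',w)\zeta(a',w)\Big\}\Big].
\end{align*}
Both $\|\D\|_\infty$ and $P\D^2$ are at most $Cm/|S|$.
\end{theorem}

With $u=1$ and $|S|=1$ this is the EIF found by \citet{susmann}. For every rule, the variance bound $P\D^2/n$ is $O(1/n_S)$. First-order theory therefore gives no warning about small providers.

The minimax risk does distinguish the rules. Define the \emph{degree} of a rule as $\nu=1+\deg u$ if $u$ is a polynomial, and $\nu=\infty$ otherwise. The peer rule is the only rule with $\nu=1$. The uniform rule has $u(r)=1/r$ and $\nu=\infty$. For integers $k\ge1$ put
\[
 s_k=\beta+(k-1)\alpha,\qquad \theta_k=\frac{s_k}{2s_k+(k-1)d},
\]
and let
\begin{equation}\label{eq:rho}
 \rho=\max\Big\{\max_{2\le k\le\nu}(mN^k)^{-\theta_k},\ \big(|S|\,mN^{\nu+1}\big)^{-\theta_{\nu+1}}\Big\}.
\end{equation}
The first entry is omitted when $\nu=1$, and the second when $\nu=\infty$.

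\begin{theorem}[Minimax rate]\label{thm:minimax}
Suppose $\alpha\ge\beta$ and fix $\kappa>0$. There are constants $m_0,c,C>0$ such that, whenever $m_0\le m\le N^\kappa$ and $1\le|S|\le m/2$,
\[
 c\,\big(n_S^{-1/2}+\rho\big)\le\inf_{\hat\psi}\sup_{P\in\mathcal M}\big\{\E_P(\hat\psi-\psi_2)^2\big\}^{1/2}\le C\,\big(n_S^{-1/2}+\rho\big).
\]
The same bounds hold for $\psi_{\mathrm D}$. The lower bounds hold even if $Y$ is binary and $f_a\ge1/2$ for all $a$.
\end{theorem}

The terms of \eqref{eq:rho} arise as follows. On a cube of side $h$, a provider's case-mix can fluctuate by $h^\alpha$ and its outcomes by $h^\beta$. These fluctuations can be coupled so that they move the benchmark by $h^{s_k}$, while the direction of the move is invisible unless $k$ patients of that provider fall in the cube. There are about $mN^kh^{(k-1)d}$ such coincidences, and each carries information of order $h^{2s_k}$. Setting the total information to one gives $h^{s_k}=(mN^k)^{-\theta_k}$. A rule of finite degree is exposed to this construction only for $k\le\nu$. Its last term uses one further patient, taken from $S$.

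For the peer rule the rate is $n_S^{-1/2}+(n\,n_S)^{-\theta_2}$, which does not depend on how the patients are divided among providers. No other rule in the family has this property.

\begin{corollary}[Phase transitions]\label{cor:phase}
Suppose $\alpha\ge\beta$, $|S|\asymp m$ and $N\asymp n^\gamma$ with $0<\gamma<1$.
\begin{enumerate}
\item If $\nu=1$, the minimax rate is $n^{-\min(1/2,\,2\theta_2)}$ for every $\gamma$.
\item If $\nu\ge2$, the rate is $n^{-1/2}$ if and only if $\gamma\ge d/(2\alpha+2\beta)$. For smaller $\gamma$ it is slower than the rate of the peer rule by a power of $n$.
\item If $\nu=\infty$, the rate is $n^{-e(\gamma)}$ with $e(\gamma)=\min_{k\ge1}\theta_k\{1+(k-1)\gamma\}$. Every sufficiently large $k$ is the unique minimizer on a nonempty open interval of $\gamma$, and $e(\gamma)\downarrow\alpha/(2\alpha+d)$ as $\gamma\downarrow0$.
\end{enumerate}
\end{corollary}

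For example, take $\alpha=\beta=1$ and $d=4$. The peer rule has rate $n^{-1/2}$. For the uniform rule, the first few phases are
\[
\begin{array}{c|cccc}
 \gamma & (1/5,\,1) & (1/12,\,1/5) & (1/22,\,1/12) & \cdots\\ \hline
 k & 2&3&4&\cdots\\
 e(\gamma) & (1+\gamma)/4 & 3(1+2\gamma)/14 & (1+3\gamma)/5&\cdots
\end{array}
\]
The usual bound on the remainder of a doubly robust estimator, with nuisances fitted provider by provider, is $N^{-\alpha/(2\alpha+d)-\beta/(2\beta+d)}$. It does not improve with $m$. At $\gamma=1/5$ in this example it equals $n^{-1/15}$, whereas the minimax rate is $n^{-3/10}$.

For a single evaluated provider, Theorem~\ref{thm:minimax} says that the rate $N^{-1/2}$ is attainable exactly when
\[
 m\gtrsim\max_{2\le k\le\nu+1}N^{(k-1)\{d/(2s_k)-1\}} .
\]
Thus, for every $\alpha\ge\beta>0$, polynomially many small providers suffice.

\section{Estimation}\label{sec:estimation}
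Collect the unknown functions in $x=(f_a,v_a)_{a\le m}:[0,1]^d\to\mathbb R^{2m}$. For a point of $\mathbb R^{2m}$, write $\bar f=m^{-1}\sum_af_a$ and $f_S=|S|^{-1}\sum_{a\in S}f_a$, and define
\[
 H(x)=\frac1m\sum_a u(f_a/\bar f)f_a,\qquad B(x)=\frac{1}{mH(x)}\sum_a u(f_a/\bar f)v_a,\qquad F(x)=f_SB(x).
\]
Then $b(w)=B(x(w))$ and $\psi_2=\Psi/\Phi$, where $\Psi=\int F(x(w))\,dw$ and $\Phi=\int f_S$. The values of $x$ lie in the compact convex set
\[
 \mathcal X=\{x:\ \fmin\le f_a\le L\text{ and }0\le v_a\le L\text{ for all }a,\ \bar f\ge1/L\}.
\]
For a subsample $\mathcal V$, let $\X_{\mathcal V}$ be the empirical version of $x$. Its $f_a$ coordinate is the measure with mass $m/|\mathcal V|$ at the covariate value of each patient in $\mathcal V$ treated by $a$. Its $v_a$ coordinate weights these masses by the outcomes.

Let $\Pi_l$ be the orthogonal projection in $L_2([0,1]^d)$ onto the functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each dyadic cube of side $2^{-l}$. It acts on measures through its kernel, and on vectors coordinatewise.

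\subsection{A Multiscale Higher-Order Estimator}
We expand $F$ around a crude pilot and split each factor of each Taylor term by resolution. We keep only the products that could be about as large as $\rho$, and estimate them without bias. Suppose $\alpha\ge\beta$ and $m\le N^\kappa$, and set
\[
 c_0=\min\Big\{\frac1{16},\frac{\min(\beta,1)}{2d}\Big\},\quad K=\Big\lceil\frac{1+\kappa}{c_0}\Big\rceil,\quad
 \epsilon_0=\min\Big\{\frac{\beta}{2K},\frac{\alpha\beta c_0}{2d(1+\kappa)}\Big\},\quad l_0=\Big\lfloor\frac{\log_2N}{2d}\Big\rfloor .
\]

\paragraph{Pilot} Use $\lceil nN^{-1/4}\rceil$ patients to form a histogram estimate of $x$ on the dyadic cubes of side $2^{-l_0}$. On each cube, replace its value by a nearest point of $\mathcal X$ in the maximum norm. Call the result $\hat x$. Split the remaining patients $\mathcal V$ into nearly equal folds $\mathcal V_1,\dots,\mathcal V_K$, and put $\hat e_j=\X_{\mathcal V_j}-\hat x$.

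\paragraph{Truncation} Let $\Delta_0=\Pi_{l_0}$, and $\Delta_l=\Pi_l-\Pi_{l-1}$ for $l>l_0$. For a vector $\bl=(l_1,\dots,l_k)$ of nonnegative integers, define
\[
 \|\bl\|=\alpha\sum_jl_j-(\alpha-\beta)\max_jl_j,\qquad \rg(\bl)=\max_jl_j-\min_jl_j .
\]
Let $\mathcal L_k$ consist of the vectors with entries in $\{0,l_0+1,l_0+2,\dots\}$ such that
\begin{equation}\label{eq:keep}
 \rho\,2^{\|\bl\|}\le2^{\epsilon_0\rg(\bl)} .
\end{equation}
The tilt on the right side prevents logarithmic losses.

\paragraph{Estimator} Write $\partial_{\bi}$ for the partial derivative in the coordinates $\bi=(i_1,\dots,i_k)$ of $\mathbb R^{2m}$, and let
\[
 \Lambda_k(z_1,\dots,z_k)=\frac1{k!}\int\sum_{\bi}\partial_{\bi}F(\hat x(w))\prod_{j=1}^kz_{j,i_j}(w)\,dw .
\]
The linear form $\Lambda_1$ also acts on measures. With $\hat\Phi=(m/|S|)P_n\I[A\in S]$, define
\[
 \hat\Psi=\int F(\hat x)+\Lambda_1(\X_{\mathcal V}-\hat x)+\sum_{k=2}^K\sum_{\bl\in\mathcal L_k}\Lambda_k(\Delta_{l_1}\hat e_1,\dots,\Delta_{l_k}\hat e_k),
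 \qquad \hat\psi_2=\frac{\hat\Psi}{\max\{\hat\Phi,1/(2L)\}} .
\]
The first two terms of $\hat\Psi$ form a one-step estimator. The remaining terms correct its bias.

\begin{theorem}[Risk bound and efficiency]\label{thm:upper}
Suppose $\alpha\ge\beta$, $m\le N^\kappa$, and $N$ exceeds a sufficiently large constant. There are $c,C>0$ such that
\[
 \sup_{P\in\mathcal M}\E_P\big(\hat\psi_2-\psi_2-P_n\D\big)^2\le C\big(\rho^2+N^{-c}/n_S\big).
\]
Consequently, along any sequence of such problems with $N\to\infty$, $n_S\rho^2\to0$, and $(|S|/m)P\D^2$ bounded away from zero,
\[
 \sqrt{n/P\D^2}\,\big(\hat\psi_2-\psi_2\big)\leadsto\mathcal N(0,1).
\]
\end{theorem}

By Theorem~\ref{thm:minimax}, no estimator is uniformly $\sqrt{n_S}$-consistent in mean square when $m\ge m_0$ and $n_S\rho^2\to\infty$. As an illustration, take $\alpha=\beta=2$, $d=12$ and one evaluated provider. Then $n_S\rho^2\to0$ for every rule as soon as $m\gg\sqrt N$, although the product of the provider-specific nuisance rates is only $N^{-1/4}$.

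\subsection{Very Small Providers}
We now drop the restrictions $m\le N^\kappa$ and $\alpha\ge\beta$, and consider the whole benchmark curve of the uniform rule. A regulator could publish this curve as a risk model. Let
\[
 \mathcal R=\inf_{\hat b}\sup_{P\in\mathcal M}\E_P\int(\hat b-b)^2 .
\]

\begin{theorem}[Volume threshold]\label{thm:log}
Let $g=1$, $\fmin>0$ and $s=\min(\alpha,\beta)$. There are $c,C>0$ such that the following hold.
\begin{enumerate}
\item If $N\ge C\log n$, then
\[
 \mathcal R\le C\Big(\frac{\log n}{n}\Big)^{2s/(2s+d)}\,n^{C\{(\log n)/N\}^{s/(2s+d)}} .
\]
\item If $1\le N\le c\log n$, then $\mathcal R\ge n^{-C/\log\{(\log n)/N\}}$. In particular, $\mathcal R=n^{-o(1)}$ if $N/\log n\to0$.
\item If $N/\log n\to\infty$, and either $\alpha\ge\beta$ or $N=n^{o(1)}$, then $\mathcal R=n^{-2s/(2s+d)+o(1)}$.
\end{enumerate}
\end{theorem}

The estimator is an expansion of order about $\log n$, given in Section~\ref{sec:prooflog}. When $\alpha\ge\beta$, the exponent in part 3 is the one we would obtain if all providers were known to be identical. When $\alpha<\beta$ and $N=n^{o(1)}$, the curve is $\beta$-smooth, but it can be learned only as fast as an $\alpha$-smooth one.

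\section{Discussion}\label{sec:discussion}
The choice of benchmark in provider profiling has a statistical price, and Theorem~\ref{thm:minimax} computes it. The result supports the peer rule in a precise sense: among the rules considered, it alone is insensitive to the division of patients among providers. It also shows that the average-provider benchmark is within reach without an additive or random-effects model. Under strong positivity, the benchmark curve can be estimated at a polynomial rate in the total sample size even when each provider has only $(\log n)^2$ patients.

Several limitations remain. The estimators use the smoothness indices and bounds of the model. We have not studied their finite-sample performance, and the constants may be large. Volumes are assumed comparable, and the causal interpretation rests on exchangeability. When $\beta>\alpha$, we do not determine the exact rate for $\psi_2$. Theorem~\ref{thm:log} also leaves open the exact exponent when $N$ is a constant multiple of $\log n$.

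\appendix
\section*{Supplemental Material}

\section{Preliminaries}
Except in Section~\ref{sec:prooflog}, constants may also depend on the order $k$ under discussion. For vector-valued functions, $\|\cdot\|_\infty$ includes the maximum over coordinates. We use two standard properties of $\Pi_l$. Its kernel is bounded by $C2^{ld}$ and vanishes unless both arguments lie in the same cube. Also, $\|\phi-\Pi_l\phi\|_\infty\lesssim2^{-ls}\|\phi\|_{C^s}$ for $s\in\{\alpha,\beta\}$.

For a vector of functions $\phi=(\phi_{f_a},\phi_{v_a})_{a\le m}$,
\begin{equation}\label{eq:pair}
 \langle\phi,x\rangle:=\sum_i\int\phi_ix_i=m\,\E[\phi_{f_A}(W)+Y\phi_{v_A}(W)],
\end{equation}
and $\langle\phi,\X_{\mathcal V}\rangle$ is the corresponding sample mean. Since $f_a\le L$,
\begin{equation}\label{eq:cov}
 \Var\langle\phi,\X_{\mathcal V}\rangle\le\frac{2Lm}{|\mathcal V|}\sum_i\int\phi_i^2 .
\end{equation}
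Let $\xi_1,\dots,\xi_p$ be independent centered random vectors with covariance matrices at most $\varsigma_j^2I$. The covariance of their tensor product is the Kronecker product of their covariances. Hence any multilinear form $\Lambda$ satisfies
\begin{equation}\label{eq:hs}
 \E\,\Lambda(\xi_1,\dots,\xi_p)^2\le\|\Lambda\|_{\mathrm{HS}}^2\prod_j\varsigma_j^2,
\end{equation}
where $\|\Lambda\|_{\mathrm{HS}}^2$ is the sum of its squared coefficients.

Interpret $\lceil p/\infty\rceil$ as $\min(p,1)$. Put $\tau_0=1$ and
\[
 \tau_p=m^{-\lceil p/\nu\rceil}+|S|^{-1}m^{-\lceil(p-1)/\nu\rceil},\qquad p\ge1 .
\]
Then $\tau_1\le2/|S|$, and $\tau_p$ is nonincreasing for $p\ge1$. If $k_a$ entries of $\bi=(i_1,\dots,i_k)$ are coordinates of provider $a$, set $\omega(\bi)=\prod_am^{-\lceil k_a/\nu\rceil}$.

\begin{lemma}\label{lem:deriv}
On $\mathcal X$, the derivatives $\partial_{\bi}$ of $\bar f$, $H$, $1/H$ and $B$ are $O(\omega(\bi))$. For every $J\subseteq\{1,\dots,k\}$,
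\begin{equation}\label{eq:tensor}
 \sum_{\bi_J}\Big(\sum_{\bi_{J^c}}|\partial_{\bi}F|\Big)^2\lesssim\tau_{|J|}.
\end{equation}
\end{lemma}
\begin{proof}
Call a function \emph{diffuse} if its derivatives of each order, including zero, are $O(\omega(\bi))$. The map $k\mapsto\lceil k/\nu\rceil$ is subadditive, so $\omega(\bi)\omega(\bi')\le\omega(\bi,\bi')$. By the product and chain rules, diffuseness is preserved by products, and by composition with a function whose derivatives are bounded on the relevant range. On $\mathcal X$ we have $f_a/\bar f\in[\fmin/L,L^2]$, and both $\bar f$ and $H$ are bounded away from zero. Clearly $\bar f$ is diffuse.

If $\nu<\infty$, the averages $m^{-1}\sum_af_a^p$ and $m^{-1}\sum_af_a^{p-1}v_a$ with $1\le p\le\nu$ are diffuse. Both $H$ and $HB$ are linear combinations of these averages multiplied by powers of $1/\bar f$.

If $\nu=\infty$, the same closure properties show that $u(f_a/\bar f)f_a$ and $u(f_a/\bar f)v_a$ obey the bound with provider $a$ omitted from the product defining $\omega$. This omission costs a factor $m$, and matters for at most $k$ values of $a$. Averaging over $a$ shows that $H$ and $HB$ are diffuse. In both cases $1/H$ and $B$ are therefore diffuse.

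Appending a coordinate of a new provider to $\bi$ divides $\omega$ by $m$. Appending one of the at most $2k$ other coordinates does not increase $\omega$. Thus
\begin{equation}\label{eq:sumrule}
 \sum_{i'}\omega(\bi,i')\lesssim\omega(\bi),\qquad
 \sum_{i_1,\dots,i_p}\omega(\bi)^2\lesssim\max_{i_1,\dots,i_p}\omega(\bi)\le m^{-\lceil p/\nu\rceil}.
\end{equation}
Now
\[
 \partial_{\bi}F=f_S\,\partial_{\bi}B+|S|^{-1}\sum_{j=1}^k\I[i_j\in\{f_a:a\in S\}]\,\partial_{\bi\setminus i_j}B .
\]
After summation over $\bi_{J^c}$, the first term and the terms with $j\notin J$ are $O(\omega(\bi_J))$. A term with $j\in J$ is $O(|S|^{-1}\omega(\bi_{J\setminus j}))$, and is nonzero for only $|S|$ values of $i_j$. Squaring and applying \eqref{eq:sumrule} gives \eqref{eq:tensor}.
\end{proof}

\begin{lemma}\label{lem:tau}
If $\alpha\ge\beta$, then $\tau_pN^{-p}\le2\rho^{1/\theta_p}$ for every $p\ge2$.
\end{lemma}
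\begin{proof}
For $p\le\nu$ we have $\tau_p\le2/m$, and the claim follows from \eqref{eq:rho}. Suppose $\nu<\infty$ and $p\ge\nu+1$.

Since $\beta\le\alpha$, we have $s_j/s_{j+1}\le j/(j+1)$. Together with $1/\theta_j=2+d(j-1)/s_j$, this gives $\theta_{j+1}\ge(1-j^{-2})\theta_j$ for $j\ge2$. It follows that $j\theta_j$ is nondecreasing for $j\ge2$, and that $(\nu+j-1)\theta_j$ is nondecreasing for $j\ge\nu+1$.

Put $X=mN^\nu\ge n_S$. Then $\tau_pN^{-p}\le X^{-p/\nu}+n_S^{-1}X^{-(p-1)/\nu}$. The second term satisfies
\[
 \big(n_SX^{(p-1)/\nu}\big)^{-\theta_p}\le(n_SX)^{-(\nu+p-1)\theta_p/(2\nu)}\le(n_SX)^{-\theta_{\nu+1}}\le\rho .
\]
If $\nu=1$, the first term is no larger than the second. If $\nu\ge2$, then $X^{-p\theta_p/\nu}\le X^{-\theta_\nu}\le\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eif}}
Since $r_a=f_a/\bar f$, we have $\partial r_{a'}/\partial f_a=(\I[a=a']-r_{a'}/m)/\bar f$. At $x(w)$, where $\bar f=\lambda$ and $H=\lambda\bar g$, differentiation gives
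\[
 m\,\partial_{v_a}B=\frac{u(r_a)}{\lambda\bar g},\qquad
 m\,\partial_{f_a}B=\frac{-u(r_a)b+\zeta(a,\cdot)-\sum_{a'}\pi(a',\cdot)\zeta(a',\cdot)}{\lambda\bar g}.
\]
Also $f_S/\lambda=m\pi(S,\cdot)/|S|$ and $\Phi=mP(A\in S)/|S|$. Therefore
\begin{equation}\label{eq:eifid}
 m\,(\partial_{f_a}F+y\,\partial_{v_a}F)(x(w))-\psi_2\frac m{|S|}\I[a\in S]=\Phi\,\D(o).
\end{equation}
The function $F$ is homogeneous of degree one, so $\langle\nabla F(x),x\rangle=\Psi=\psi_2\Phi$. By \eqref{eq:pair}, $P\D=0$.

Along a path $dP_t=(1+th)\,dP$ with $h$ bounded and centered, $x$ is affine in $t$. By \eqref{eq:pair} and \eqref{eq:eifid}, the derivative of $\Psi/\Phi$ at zero is $P(h\D)$. Such scores are dense in the nonparametric tangent space, so $\D$ is the EIF. Finally, $|\D|\lesssim\{\I[a\in S]+\pi(S,w)\}/P(A\in S)$ and $P(A\in S)\ge|S|/(Lm)$. These imply both bounds. \qed

\section{Proof of Theorem~\ref{thm:upper}}
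Note that $\rho\ge1/n\ge N^{-1-\kappa}$. Since $\|\bl\|\ge\beta\max_jl_j$ and $\epsilon_0\le\beta/2$, every $\bl\in\mathcal L_k$ satisfies
\begin{equation}\label{eq:maxl}
 \max_jl_j\le2\beta^{-1}(1+\kappa)\log_2N .
\end{equation}
In particular $|\mathcal L_k|\lesssim(\log N)^k$.

\paragraph{Pilot} Each histogram entry averages at least $nN^{-1/4}$ independent terms whose size and variance are $O(m\sqrt N)$. By Bernstein's inequality, it is within $N^{-1/16}$ of its mean except with probability $2\exp(-cN^{1/8})$. There are at most $2m\sqrt N$ entries. The bias is $O(N^{-c_0})$, and moving to a nearest point of $\mathcal X$ at most doubles the error. So $e=x-\hat x$ satisfies $\|e\|_\infty\lesssim N^{-c_0}$ outside an event whose probability is smaller than any power of $N$.

By \eqref{eq:maxl}, Lemma~\ref{lem:deriv} and the kernel bound, $\hat\psi_2$ is always bounded by a fixed power of $N$, as is $P_n\D$. Events of such small probability are therefore negligible. We condition on a pilot with $\|e\|_\infty\lesssim N^{-c_0}$.

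For $l>l_0$ we have $\Delta_le=\Delta_lx$. Hence, for every label $l$, including $0$,
\begin{equation}\label{eq:pieces}
 \|\Delta_le_{f_a}\|_\infty\lesssim2^{-\alpha l},\qquad \|\Delta_le_{v_a}\|_\infty\lesssim2^{-\beta l},\qquad \|\Delta_le\|_\infty\lesssim N^{-c_0},
\end{equation}
and $e=\sum_l\Delta_le$ uniformly.

\paragraph{Bias} Taylor's theorem on $\mathcal X$ and \eqref{eq:tensor} with $J=\emptyset$ give
\[
 \Psi=\int F(\hat x)+\sum_{k=1}^K\Lambda_k(e,\dots,e)+O(N^{-c_0(K+1)}),
\]
and the remainder is $O(\rho)$. The folds are independent, so each retained term is estimated without bias.

The function $F$ is linear in $(v_1,\dots,v_m)$, so a nonzero derivative involves at most one $v$ coordinate. By \eqref{eq:pieces} and $\beta\le\alpha$,
\[
 |\Lambda_k(\Delta_{l_1}e,\dots,\Delta_{l_k}e)|\lesssim2^{-\|\bl\|}.
\]
Write $\bl=t(1,\dots,1)+\bz$ with $\min_jz_j=0$. Then $\|\bl\|=ts_k+\|\bz\|$ and $\rg(\bl)=\max_jz_j$. For fixed $\bz$, the bounds for the indices violating \eqref{eq:keep} form a geometric series with sum $O(\rho\,2^{-\epsilon_0\max_jz_j})$. This is summable over $\bz$. The conditional bias of $\hat\Psi$ is therefore $O(\rho)$.

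\paragraph{Higher-order fluctuations} Fix $k\ge2$ and $\bl\in\mathcal L_k$, and write $\hat e_j=e+(\X_{\mathcal V_j}-x)$. The centered term indexed by $\bl$ is $\sum_{J\ne\emptyset}U_{\bl,J}$, where $U_{\bl,J}$ uses $\X_{\mathcal V_j}-x$ in the slots $j\in J$ and $e$ in the others. Define
\[
 a_{\bi_J}=\frac1{k!}\sum_{\bi_{J^c}}\partial_{\bi}F(\hat x)\prod_{j\notin J}\Delta_{l_j}e_{i_j}.
\]
By \eqref{eq:tensor} and \eqref{eq:pieces}, $\sum_{\bi_J}a_{\bi_J}^2\lesssim\tau_{|J|}N^{-2c_0(k-|J|)}$ pointwise.

Let $\phi_j$ run over an orthonormal basis of the range of $\Delta_{l_j}$, so that $\sum\phi_j^2\lesssim2^{d\max(l_j,l_0)}$ pointwise. Choose $j^*\in J$ with the largest label. Apply \eqref{eq:cov}, \eqref{eq:hs}, and then Bessel's inequality in slot $j^*$:
\[
 \E U_{\bl,J}^2\lesssim N^{-|J|}\sum_{\bi_J}\sum_{(\phi_j)}\Big(\int a_{\bi_J}\prod_{j\in J}\phi_j\Big)^2
 \lesssim\tau_{|J|}N^{-|J|}N^{-2c_0(k-|J|)}\prod_{j\in J\setminus j^*}2^{d\max(l_j,l_0)} .
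\]
Let $p-1$ be the number of nonzero labels in $J\setminus j^*$, and let $\Sigma$ be their sum. Each zero label in $J\setminus j^*$ contributes a factor $2^{dl_0}/N\le N^{-2c_0}$. Since $\tau_{|J|}\le\tau_p$,
\begin{equation}\label{eq:U}
 \E U_{\bl,J}^2\lesssim\tau_pN^{-p}\,2^{d\Sigma}\,N^{-2c_0(k-p)} .
\end{equation}
If $p=1$, this is $O(N^{-2c_0}/n_S)$.

If $p\ge2$, put $d_p=d(p-1)/s_p\le d/\alpha$ and $\upsilon=l_{j^*}-\Sigma/(p-1)\ge0$. As $\|\bl\|$ is nondecreasing in each entry,
\[
 \|\bl\|\ge\beta l_{j^*}+\alpha\Sigma=\frac{s_p}{p-1}\Sigma+\beta\upsilon .
\]
Since $1/\theta_p=2+d_p$, Lemma~\ref{lem:tau} and \eqref{eq:U} give
\begin{equation}\label{eq:U2}
 \E U_{\bl,J}^2\lesssim\rho^2\big(\rho\,2^{\|\bl\|-\beta\upsilon}\big)^{d_p}N^{-2c_0(k-p)} .
\end{equation}
By \eqref{eq:keep}, \eqref{eq:maxl} and the choice of $\epsilon_0$, we have $(\rho2^{\|\bl\|})^{d_p}\le N^{c_0}$. So for $2\le p<k$ the bound is $O(\rho^2N^{-c_0})$. There are $O((\log N)^K)$ terms in all. By Minkowski's inequality, those with $p<k$ have total $L_2$ norm $O(N^{-c_0/4}(\rho+n_S^{-1/2}))$.

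If $p=k$, then $J=\{1,\dots,k\}$ and $\upsilon\ge\rg(\bl)/K$, so $\beta\upsilon\ge2\epsilon_0\rg(\bl)$. Write $\bl=t(1,\dots,1)+\bz$ again. For fixed $\bz$, the square root of the bound \eqref{eq:U2} grows geometrically in $t$. By \eqref{eq:keep}, its sum over retained indices is $O(\rho\,2^{-d_k\epsilon_0\max_jz_j/2})$. Summing over $\bz$ gives $O(\rho)$.

\paragraph{Linear term} The remaining fluctuation is $\langle\nabla F(\hat x),\X_{\mathcal V}-x\rangle$. Integrate along the segment from $x(w)$ to $\hat x(w)$ and use \eqref{eq:tensor} with $k=2$ and $|J|=1$. This gives $\sum_i\{\partial_iF(\hat x)-\partial_iF(x)\}^2\lesssim N^{-2c_0}/|S|$. By \eqref{eq:cov}, replacing $\nabla F(\hat x)$ by $\nabla F(x)$ costs $O(N^{-2c_0}/n_S)$ in mean square. Replacing $\X_{\mathcal V}$ by the full-sample version $\X$ then costs $O((m/|S|)(1/|\mathcal V|-1/n))=O(N^{-1/4}/n_S)$. Altogether,
\[
 R=\hat\Psi-\Psi-\langle\nabla F(x),\X-x\rangle\quad\text{satisfies}\quad \E R^2\lesssim\rho^2+N^{-c}/n_S .
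\]

\paragraph{Ratio} By \eqref{eq:eifid}, $\hat\Psi-\psi_2\hat\Phi=\Phi P_n\D+R$. We have $\Phi\ge1/L$, and Bernstein's inequality gives $|\hat\Phi-\Phi|\le N^{-1/4}$ outside a negligible event. In that case
\[
 |\hat\psi_2-\psi_2-P_n\D|\lesssim|R|+N^{-1/4}|P_n\D| .
\]
Since $\E(P_n\D)^2\lesssim1/n_S$, the risk bound follows. Under the additional conditions, $\|\D\|_\infty/\sqrt{nP\D^2}\lesssim n_S^{-1/2}\to0$. Lindeberg's theorem gives the normal limit. \qed

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:phase}}
The next result requires neither $\alpha\ge\beta$ nor $m\le N^\kappa$.

\begin{proposition}\label{prop:lower}
Fix an integer $k\ge2$. Suppose that either
\[
 \text{\rm(I)}\quad k\le\nu\ \text{ and }\ M=mN^k,\qquad\text{or}\qquad \text{\rm(II)}\quad k=\nu+1\ \text{ and }\ M=|S|mN^k .
\]
If $M^{-\theta_k}\ge n_S^{-1/2}$ and $m$ exceeds a sufficiently large constant, the minimax root mean squared errors for $\psi_2$ and $\psi_{\mathrm D}$ are at least $cM^{-\theta_k}$. In case \textup{(I)} the same holds for $\int b$.
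\end{proposition}

\begin{proof}
\emph{Scale.} Let $h=1/\lceil M^{\theta_k/s_k}\rceil$. Then $h^{s_k}\asymp M^{-\theta_k}$, and $h$ is small when $m$ is large. Moreover,
\begin{equation}\label{eq:h}
 Mh^{2s_k+(k-1)d}\le1,\qquad Nh^d\le1 .
\end{equation}
The second inequality follows from $Mh^{(k-1)d}\le M^{2\theta_k}\le n_S$ and $M\ge n_SN^{k-1}$. In case (II) we also have $M\ge n_S^2\ge M^{4\theta_k}$. Hence $\theta_k\le1/4$, which implies $d>2\alpha$.

\emph{Ingredients.} Let $q=k-1$ in case (I) and $q=k-2$ in case (II), so that $q\le\nu-1$. Let $\xi$ be the average and $\eta$ the product of the same $q$ independent random signs, with $(\xi,\eta)=(0,1)$ if $q=0$. For a random sign $\varepsilon$ and smooth $\phi$, we have $\E[\varepsilon\phi(\varepsilon)]=\E\phi'(U)$ with $U$ uniform on $[-1,1]$. Applying this to each sign gives
\begin{equation}\label{eq:diff}
 \E[\eta\,\phi(\xi)]=q^{-q}\,\E\,\phi^{(q)}(\bar U),
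\end{equation}
where $\bar U$ is the average of $q$ independent uniforms. For $q=0$, read $\bar U=0$ and $0^0=1$. In particular, $\E[\eta\xi^i]=0$ for $i<q$.

Fix a smooth $\varphi$ supported inside the open unit cube, with $|\varphi|\le1$, $\int\varphi=0$ and $\int\varphi^j>0$ for all $j\ge2$. For example, take three disjoint translates of a nonnegative bump with coefficients $1,-\frac12,-\frac12$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and let $\varphi_Q$ be $\varphi$ rescaled to $Q$.

Choose $r_0\in[1,5/4]$ with $u^{(q)}(r_0)\ne0$, which is possible by analyticity. In case (II), $u^{(q)}$ is a nonzero constant and we take $r_0=1$. Choose disjoint sets $T,T'$ outside $S$, each of size $\lfloor m/4\rfloor$. Let $f^0_a$ equal $r_0$ on $T$, $2-r_0$ on $T'$, and $1$ elsewhere.

In case (I), put $z_a=0$ for all $a$ and $\sigma_Q=1$ for all $Q$. In case (II), put $z_a=\I[a\in S]-(|S|/|T'|)\I[a\in T']$ and let the $\sigma_Q$ be independent random signs. For $m\ge9$ we have $|z_a|\le3$, $\sum_az_a=0$ and $\sum_az_a^2\le4|S|$.

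\emph{Priors.} Let $\delta=\epsilon h^\alpha$ and $\delta'=\epsilon h^\beta$ for a small constant $\epsilon$. Draw independent copies $(\xi_{aQ},\eta_{aQ})$ of $(\xi,\eta)$, independently of the $\sigma_Q$. Under hypothesis $\chi\in\{-1,1\}$, the outcome is binary and, on $Q$,
\begin{align*}
 f_a&=r_0(1+\delta\xi_{aQ}\varphi_Q), & v_a&=\tfrac12f_a+\tfrac12r_0\chi\sigma_Q\delta'\eta_{aQ}\varphi_Q &&(a\in T),\\
 f_a&=f_a^0+\delta z_a\sigma_Q\varphi_Q, & v_a&=\tfrac12f_a &&(a\notin T).
\end{align*}
For $a\in T$ we have $\bar\mu(a,\cdot)-\frac12=\pm\frac12\delta'\varphi_Q/(1+\delta\xi_{aQ}\varphi_Q)$. This is a rescaled bump of height $O(\epsilon h^\beta)$ whose profile has uniformly bounded derivatives. Also $\int\bar f=1$. For small $\epsilon$, all these laws therefore belong to $\mathcal M$ and have $f_a\ge1/2$.

They also have $\Phi=1$, $\psi_1=\frac12$ and $\psi_2=\frac12+\chi V$, where
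\[
 V=\frac{r_0\delta'}2\sum_Q\int_Q\varphi_Q\sigma_Qf_S\,\Xi_Q,\qquad
 \Xi_Q=\frac1m\sum_{a\in T}\eta_{aQ}G_a,\qquad G_a=\frac{u(f_a/\bar f)}{H}.
\]
The variable $V$ does not depend on $\chi$. In case (I), $f_S=1$ and so $\psi_2=\int b$.

\emph{Separation.} Let $\Gamma=u^{(q)}(r_0)/H(f^0)$, so that $|\Gamma|\asymp1$. By Lemma~\ref{lem:deriv}, all derivatives of $\bar f$ and $1/H$ of positive order in $f_a$ are $O(1/m)$. For $a\in T$, at points within $O(\delta)$ of $f^0$ in the maximum norm, we thus have
\[
 \partial_{f_a}^qG_a=\Gamma+O(\delta+1/m).
\]

In case (II), let $\partial_z=\sum_{a'}z_{a'}\partial_{f_{a'}}$. Then $\partial_zf_S=1$ and $\partial_z\bar f=\partial_zf_a=0$, so
\[
 \partial_z(f_SG_a)=G_a+f_S\,u(f_a/\bar f)\,\partial_z(1/H).
\]
The function $\partial_z(1/H)$ vanishes at $f^0=(1,\dots,1)$, because $H$ is symmetric and $\sum_az_a=0$. By Lemma~\ref{lem:deriv} and \eqref{eq:sumrule}, it is $O(\delta)$ at the points considered, and its derivatives in $f_a$ are $O(1/m)$. Hence $\partial_{f_a}^q\partial_z(f_SG_a)=\Gamma+O(\delta+1/m)$.

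Apply \eqref{eq:diff} to $(\xi_{aQ},\eta_{aQ})$, conditionally on the other variables. In case (II), also apply the one-sign identity to $\sigma_Q$. In both cases,
\[
 \E V=\frac{r_0^{q+1}|T|}{2mq^q}\,\delta'\delta^{k-1}\Big\{\Gamma\int\varphi^k+O(\delta+1/m)\Big\}.
\]
For large $m$, it follows that $|\E V|\gtrsim\epsilon^kh^{s_k}$.

\emph{Concentration.} Fix $w\in Q$ and condition on $\sigma_Q$. The mean of $\Xi_Q$ is $O(\delta^q)$ by \eqref{eq:diff}. Resampling one pair $(\xi_{aQ},\eta_{aQ})$ changes $\Xi_Q$ by $O(1/m)$, so its variance is $O(1/m)$ by the Efron--Stein inequality. The cubes are independent, and so
\[
 \Var V\lesssim h^{d+2s_{q+1}}+h^{d+2\beta}/m .
\]
The first term equals $h^{2s_k}h^d$ in case (I) and $h^{2s_k}h^{d-2\alpha}$ in case (II). For the second, $1/m\le N/n_S\lesssim Nh^{2s_k}$, so by \eqref{eq:h} it is $O(h^{2s_k}h^{2\beta})$. For fixed $\epsilon$ and large $m$, Chebyshev's inequality gives
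\begin{equation}\label{eq:conc}
 \Pr\big(|V-\E V|>|\E V|/2\big)\le1/8 .
\end{equation}

\emph{Indistinguishability.} Write $\Hel^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Condition on the provider and cube of every patient. These labels have the same distribution under all our laws, because $\int\varphi=0$. The squared Hellinger distance between the two mixtures is therefore the expectation of its conditional version. Let $t_{aQ}$ be the number of patients of provider $a$ in $Q$.

For $a\in T$, each such patient has density
\[
 1+\varphi_Q(w)\{\delta\xi_{aQ}+\chi\sigma_Q\delta'\eta_{aQ}(2y-1)\}
\]
relative to the uniform law on $Q\times\{0,1\}$. Let $p_\pm$ be the joint density of these $t=t_{aQ}$ patients when $\chi\sigma_Q=\pm1$, averaged over $(\xi_{aQ},\eta_{aQ})$. Expand the product into $3^t$ terms. A term contributes to $p_+-p_-$ only if it has an odd number of factors $\eta$ and at least $q$ factors $\xi$. Hence $p_+=p_-$ when $t\le q$, and always $|p_+-p_-|\le2\cdot3^t\delta'\delta^q$. As $p_\pm\ge2^{-t}$,
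\[
 \Hel^2(p_+,p_-)\le18^t(\delta'\delta^q)^2\,\I[t>q].
\]
The count $t$ is binomial with mean $r_0Nh^d\le2$, so $\Pr(t=j)\le(r_0Nh^d)^j/j!$. Therefore
\begin{equation}\label{eq:block}
 \E\Hel^2(p_+,p_-)\lesssim(\delta'\delta^q)^2(Nh^d)^{q+1}.
\end{equation}

In case (I), the blocks $(a,Q)$ are conditionally independent. Summing \eqref{eq:block} over at most $mh^{-d}$ blocks bounds the squared distance between the mixtures by $C\epsilon^{2k}Mh^{2s_k+(k-1)d}\le C\epsilon^{2k}$.

In case (II), the cubes are conditionally independent. In one cube, let $P_\pm$ be the density of all data from $T$ given $\chi\sigma_Q=\pm1$. Let $R_\pm$ be the density of the other data given $\sigma_Q=\pm1$. Under $\chi$ the cube has density $\frac12(R_+P_\chi+R_-P_{-\chi})$. The difference and the sum of these two densities are
\[
 \tfrac12(R_+-R_-)(P_+-P_-)\qquad\text{and}\qquad\tfrac12(R_++R_-)(P_++P_-).
\]
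Since $\Hel^2(p,p')\le\int(p-p')^2/(p+p')\le2\Hel^2(p,p')$, the squared distance for the cube is at most $2\Hel^2(R_+,R_-)\Hel^2(P_+,P_-)$.

Here $\Hel^2(R_+,R_-)\lesssim\delta^2\sum_{a'\notin T}z_{a'}^2t_{a'Q}$, and $\Hel^2(P_+,P_-)$ is at most the sum of the block distances over $a\in T$. The counts are multinomial, so $\E[t_{a'Q}\mid t_{aQ}]\le2Nh^d$ for $a'\ne a$. With \eqref{eq:block}, the total over cubes is at most
\[
 Ch^{-d}\cdot\delta^2|S|Nh^d\cdot m(\delta'\delta^q)^2(Nh^d)^{q+1}=C\epsilon^{2k}Mh^{2s_k+(k-1)d}\le C\epsilon^{2k}.
\]

\emph{Conclusion.} Choose $\epsilon$ so that the total variation distance between the mixtures is at most $1/4$, and then take $m$ large. With $\chi$ uniform, any test of $\chi$ errs with probability at least $3/8$. Apply this to the sign of $(\hat\psi-\frac12)\E V$. By \eqref{eq:conc}, $|\hat\psi-\psi_2|\ge|\E V|/2$ with probability at least $1/4$. Since $\psi_{\mathrm D}=\frac12-\psi_2$ on this family, the proposition follows.
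\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Taking $m_0$ large forces $N$ to be large. The upper bound for $\psi_2$ then follows from Theorems~\ref{thm:eif} and~\ref{thm:upper}. The sample mean outcome in $S$, set to zero if $S$ has no patients, estimates $\psi_1$ with mean squared error $O(1/n_S)$. This gives the upper bound for $\psi_{\mathrm D}$.

For the parametric lower bound, compare $t=0$ with $t=\epsilon n_S^{-1/2}$ in one of two binary submodels. For $\psi_2$, take $\bar\mu(a,w)=w_1$ and $f_a(w)=1+t(w_1-\frac12)\I[a\in S]$, so that $\psi_2=\frac12+t/12$. For $\psi_{\mathrm D}$, take $f_a=1$ and $\bar\mu(a,w)=\frac12+t\,\I[a\in S]$, so that $\psi_{\mathrm D}=t(1-|S|/m)\ge t/2$. In both, the Kullback--Leibler divergence between the samples is $O(n_St^2)=O(\epsilon^2)$. The two-point method gives the bound $cn_S^{-1/2}$.

If $\rho\ge n_S^{-1/2}$, apply Proposition~\ref{prop:lower} to the term attaining the maximum in \eqref{eq:rho}. Its order $k$ is bounded by a constant, because $\theta_k\ge\alpha/(2\alpha+d)$ and $\rho\ge N^{-1-\kappa}$. The constants in the proposition can therefore be chosen uniformly.
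\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Part 1 is immediate. Put $e_k=\theta_k\{1+(k-1)\gamma\}$, so that $(mN^k)^{-\theta_k}\asymp n^{-e_k}$ and $e_1=1/2$. For $k\ge2$, we have $e_k\ge1/2$ exactly when $\gamma\ge d/(2s_k)$, and this condition is strongest at $k=2$. The last term of \eqref{eq:rho} is $O(n^{-e_{\nu+1}})$. If the condition fails at $k=2$, then $e_2<\min(1/2,2\theta_2)$. This proves part 2.

For part 3, write $\theta_k=\theta_\infty+c_1/(k-1+c_2)$, where $\theta_\infty=\alpha/(2\alpha+d)$, $c_1=\beta d/(2\alpha+d)^2$ and $c_2=2\beta/(2\alpha+d)$. Then
\[
 e_{k+1}-e_k=\theta_\infty\gamma-\frac{c_1(1-c_2\gamma)}{(k+c_2)(k-1+c_2)} .
\]
This has the sign of $\gamma-\gamma_k$, where $\gamma_k=c_1/\{\theta_\infty(k+c_2)(k-1+c_2)+c_1c_2\}$ decreases strictly to zero. So $k$ is the unique minimizer for $\gamma_k<\gamma<\gamma_{k-1}$. The limit of $e(\gamma)$ follows from $\theta_k\downarrow\theta_\infty$.
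\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{sec:prooflog}
In parts 1 and 2 the order grows with $n$, and no constant depends on it.

\paragraph{Part 1} All coordinates of $x$ have bounded $C^s$ norm. Let $l_0$ now be the largest integer with $2^{l_0(2s+d)}\le N/\log n$, and put $\delta=2^{-l_0s}$. Then
\[
 \delta\asymp\{(\log n)/N\}^{s/(2s+d)},\qquad 2^{l_0d}(\log n)/N\le\delta^2 .
\]
We can make $\delta$ as small as needed by enlarging the constant in $N\ge C\log n$.

Let $\hat x=\Pi_{l_0}\X_{\mathcal V_0}$, where $\mathcal V_0$ is half of the sample. It has $O(n)$ polynomial coefficients. In a uniformly bounded local basis, each is an average of terms whose size and variance are $O(m2^{l_0d})$. Bernstein's inequality shows that $e=x-\hat x$ has $\|e\|_\infty\lesssim\delta$ with probability $1-O(1/n)$. On this event $\hat f_a\ge\fmin/2$ for all $a$, and $\hat\mu_a=\hat v_a/\hat f_a$ is bounded. We output zero if some $\hat f_a$ falls below $\fmin/2$, and we always truncate the final estimate to $[0,1]$. The exceptional event then costs $O(1/n)$. Condition on a pilot outside it, and fix $w$.

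Relabel the projections as $\Delta'_0=\Pi_{l_0}$ and $\Delta'_l=\Pi_{l_0+l}-\Pi_{l_0+l-1}$ for $l\ge1$. Set
\[
 z_{a,l}=\frac{\Delta'_le_{v_a}-\hat\mu_a\Delta'_le_{f_a}}{\hat f_a},\qquad z'_{a,l}=-\frac{\Delta'_le_{f_a}}{\hat f_a}.
\]
Both are $O(\delta2^{-ls})$. Since $\bar\mu(a,\cdot)-\hat\mu_a=(e_{v_a}-\hat\mu_ae_{f_a})/(\hat f_a+e_{f_a})$, the geometric series gives the absolutely convergent expansion
\[
 b=\frac1m\sum_a\hat\mu_a+\sum_{k\ge1}\ \sum_{l_1,\dots,l_k\ge0}\ \frac1m\sum_az_{a,l_1}z'_{a,l_2}\cdots z'_{a,l_k}.
\]
Let $K=\lceil\log n\rceil$ and $t_*=\lfloor\log_2m/(2s+d)\rfloor$. Split the second half of the sample into $K$ nearly equal folds. Define $\hat b$ by keeping the terms with $k\le K$ and $\sum_jl_j\le t_*$, and replacing $e$ in the $j$th factor by $\X_{\mathcal V_j}-\hat x$. Each retained term is estimated without bias.

By \eqref{eq:cov}, the vector over $a$ of the estimated $j$th factors has covariance at most $\varsigma_j^2I$, where
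\[
 \varsigma_j^2\lesssim(K/N)2^{(l_0+l_j)d}\lesssim\delta^22^{l_jd}.
\]
Expand the product into means and centered parts. The resulting terms are orthogonal, and \eqref{eq:hs} bounds the variance of the estimated average by $m^{-1}\prod_j(\varsigma_j^2+C\delta^2)$. Hence there is $\vartheta=C\delta$ such that a term with $\sum_jl_j=t$ has absolute value at most $\vartheta^k2^{-st}$, and its estimate has standard deviation at most $m^{-1/2}\vartheta^k2^{dt/2}$.

There are $\binom{t+k-1}{k-1}$ such terms, and
\[
 \sum_{k\ge1}\binom{t+k-1}{k-1}\vartheta^k=\vartheta(1-\vartheta)^{-t-1}.
\]
For small $\vartheta$, the omitted terms with $k>K$ total at most $\sum_{k>K}\{\vartheta/(1-2^{-s})\}^k\le1/n$. The omitted terms with $t>t_*$ total $O(\vartheta2^{-st_*}(1-\vartheta)^{-t_*})$. The standard deviation of the retained sum is $O(\vartheta m^{-1/2}2^{dt_*/2}(1-\vartheta)^{-t_*})$. The last two bounds are both $O(\delta m^{-s/(2s+d)}m^{C\delta})$. As $\delta m^{-s/(2s+d)}\asymp\{(\log n)/n\}^{s/(2s+d)}$, squaring and integrating over $w$ proves part 1.

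\paragraph{Part 2} Put $t=(\log n)/N\in[1/c,\log n]$, and let $q$ be the least odd integer with $q\ge4\log n/\log t$. Then $q\le6\log n/\log t$ and $q\ge eN\sqrt t$. Take $\varphi$ and independent pairs $(\xi_a,\eta_a)$ of order $q$ as in Proposition~\ref{prop:lower}. For every provider, let $Y$ be binary with
\[
 f_a=1+\epsilon\xi_a\varphi,\qquad v_a=\tfrac12(f_a+\chi\epsilon\eta_a\varphi).
\]
Since $|\xi_a|\le1$, these laws belong to $\mathcal M$ for a fixed $\epsilon$ that does not depend on $q$. As before, the two mixtures coincide on the event that no provider has more than $q$ patients. The complement has probability at most
\[
 mN^{q+1}/(q+1)!\le n(eN/q)^q\le nt^{-q/2}\le1/n .
\]
We have $\int b=\frac12+\chi V$, where $V$ is the average of the $m$ independent bounded variables $\frac12\epsilon\eta_a\int\varphi/(1+\epsilon\xi_a\varphi)$. Because $q+1$ is even, \eqref{eq:diff} and Jensen's inequality give
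\[
 |\E V|=\frac{q!\,\epsilon^{q+1}}{2q^q}\int\varphi^{q+1}\,\E(1+\epsilon\bar U\varphi)^{-q-1}
 \ge\frac{\epsilon^{q+1}}{2e^q}\Big(\int\varphi^2\Big)^{(q+1)/2}\ge n^{-C/\log t}.
\]
Also $\Var V\le1/m\le(\log n)/n$. If $c$ is small, then $t$ and $n$ are large and \eqref{eq:conc} holds. The testing argument in Proposition~\ref{prop:lower}, with $\int(\hat b-b)^2\ge(\int\hat b-\int b)^2$, gives $\mathcal R\ge|\E V|^2/16$. The factor $1/16$ can be absorbed into the exponent because $n^{1/\log t}\ge e$.

\paragraph{Part 3} The upper bound follows from part 1. If $\alpha\ge\beta$, restrict to $f_a=1$ and a regression function common to all providers. Estimating $b$ is then ordinary binary regression over a $C^\beta$ ball, whose minimax integrated squared error is at least $cn^{-2\beta/(2\beta+d)}$ \citep{stone}.

If $\alpha<\beta$ and $N=n^{o(1)}$, fix $k\ge2$ and take $|S|=\lfloor m/2\rfloor$. Then $(mN^k)^{-\theta_k}=n^{-\theta_k+o(1)}$, which eventually exceeds $n_S^{-1/2}$ because $\theta_k<1/2$. Case (I) of Proposition~\ref{prop:lower}, applied to $\int b$, gives $\mathcal R\ge n^{-2\theta_k+o(1)}$. This holds for every fixed $k$, and $\theta_k\to\alpha/(2\alpha+d)$. \qed

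\end{document}
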